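# Shuffle the Batch: A Short Convergence Proof for Subspace-Coded Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

SCOPE adapts a model with two forward passes per batch. It gives each sample a coded combination of shared Gaussian directions and decodes the responses by least squares. Its convergence proof tracks how the decoder mixes unequal sample gradients, and then invokes a Gaussian fourth-moment identity. We replace both steps. After a random relabeling of the batch, all sample gradients have the same mean, so unbiasedness of the decoder reduces to $C^\dagger C=I$. The second moment follows from homogeneity and one integration by parts. This proves the theorem under its original hypotheses and with its original constants. The proof also covers fixed codes on shuffled batches.

## 1 Introduction

Forward-only test-time adaptation updates a deployed model using loss evaluations alone. When a whole batch shares one perturbation, two forward passes measure only one directional derivative. SCOPE (Anonymous, 2027), cited below as [S], spreads $K$ directions over $B$ samples through a code matrix $C$. Its main guarantee, Proposition 2 of [S], is a stationarity bound for smooth nonconvex objectives.

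The difficulty is that different samples have different gradients, so the decoder solves $B$ equations that are generally inconsistent. The proof in [S] splits each response into a batch average and a deviation. It expresses the decoding error through $B$ random $K\times K$ matrices, determines their expectations, and shows that the deviations cancel.

This error analysis can be avoided. A least-squares solution does not depend on the order of its equations, so we may list them in random order. The equations are then consistent in expectation, and the decoder solves consistent systems exactly.

**Contributions.** **1)** We prove unbiasedness without expanding the decoder or introducing a heterogeneity error. **2)** We derive the constant $dK+2$ as dimension plus degree of homogeneity, without quoting a fourth-moment formula. **3)** We recover the full theorem and extend it to fixed codes. The simplification lies in the two moment calculations; the final descent step is the standard one, also used in [S]. Appendix A proves the other three propositions of [S], none of which the main proof uses.

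## 2 Related Work

### 2.1 Zeroth-Order Optimization

Gaussian gradient estimators were analyzed by Nesterov & Spokoiny (2017). The passage from estimator moments to stationarity follows Ghadimi & Lan (2013) and, for biased estimators, Ajalloeian & Stich (2020). Sample-wise perturbations appear in Flipout (Wen et al., 2018) and GRZO (Tan et al., 2026). GRZO also has a nonconvex guarantee, but its estimator has no least-squares decoder. The only earlier proof we know for SCOPE is in Appendices A.1–A.2 of [S]. We keep its separation of the finite-difference error, its norm bound on the estimator, and its descent step.

### 2.2 Least Squares with Random Coefficients

Least squares is unbiased for the common mean of random regression coefficients that are independent of the design. This is the classical setting of Hildreth & Houck (1968). Porter (1973) studies the case where the randomness comes from sampling a finite population. Symmetry of a code is used to obtain unbiased decoding by Glasgow & Wootters (2021), and by [S] through row exchangeability. We use that same row symmetry to reduce SCOPE to the classical setting. Random relabeling and Gaussian integration by parts (Stein, 1981) are standard tools, and our contribution is their use in this proof.

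## 3 Preliminary

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $1\le K\le\min(B,d)$ and an initial prompt $P_0\in\mathbb R^d$. Let $\mathbb E_t$ denote expectation given the history before step $t$. Set

$$\mathcal C=\{C\in\{\pm1/\sqrt K\}^{B\times K}:\operatorname{rank}C=K\}.$$

For $C\in\mathcal C$, the vector $C^\dagger q$ is the unique minimizer of $\|Ca-q\|$ over $a$. In particular, $C^\dagger C=I_K$.

**The SCOPE Update.** Step $t$ draws three objects, independently of one another and of the past:

- a batch $\mathcal B_t$ from a fixed distribution;
- a matrix $\mathbf Z\in\mathbb R^{d\times K}$ with independent standard normal entries;
- a uniform code $C\in\mathcal C$, whose rows $\mathbf c_1,\dots,\mathbf c_B$ have unit norm.

The objective is $F(P)=\mathbb E_{\mathcal B}\,\mathcal L(P;\mathcal B)$. The batch and $P_t$ determine sample contributions $g_1,\dots,g_B\in\mathbb R^d$ with average $\nabla_P\mathcal L(P_t;\mathcal B_t)$. These need not be independent or identically distributed, so batch-coupled losses are included. As in [S], differentiation and expectation are assumed to commute, which gives

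$$\mathbb E_t\Big[\frac1B\sum_{i=1}^B g_i\Big]=\nabla F(P_t).\tag{1}$$

The measured response vector is $q+r$, where $q_i=\mathbf c_i\mathbf Z^\top g_i$ and $r$ is the finite-difference residual. The update is

$$P_{t+1}=P_t-\eta(\widetilde g_t+e_t),\qquad \widetilde g_t=\frac1K\mathbf ZC^\dagger q,\qquad e_t=\frac1K\mathbf ZC^\dagger r.\tag{2}$$

The remaining hypotheses are those of [S, Appendix A.1].

**Assumption 1 (Smoothness and Moments).** *The function $F$ has an $L$-Lipschitz gradient and satisfies $F\ge F_\star$. For finite constants $G,R$ and deterministic perturbation scales $\epsilon_t$, every step satisfies*

$$\mathbb E_t\Big[\frac1B\sum_{i=1}^B\|g_i\|^2\Big]\le G^2,\qquad \mathbb E_t\|e_t\|^2\le R^2\epsilon_t^2.$$

## 4 Methodology

We state the guarantee, compute the two moments of $\widetilde g_t$, and combine them.

**Proposition 1 (Convergence of SCOPE).** *Suppose Assumption 1 holds, and put*

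$$V=\frac{B(dK+2)G^2}{K^2}\,\mathbb E_C\|C^\dagger\|^2 .$$

*For all $\eta>0$ and $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(P_t)\|^2\le\frac{2(F(P_0)-F_\star)}{\eta T}+2L\eta V+\frac{(1+2L\eta)R^2}{T}\sum_{t=0}^{T-1}\epsilon_t^2.\tag{3}$$

Here $V<\infty$, since $\mathcal C$ is finite. For $\eta\le1/(2L)$ we have $1+2L\eta\le2$, so Eq. 3 gives Proposition 2 of [S]. The next three subsections are the entire proof.

### 4.1 The Mean by Shuffling

Relabel the pairs $(\mathbf c_i,g_i)$ by an independent uniform permutation. This only reorders the least-squares equations, so $\widetilde g_t$ is unchanged, as is $\sum_i\|g_i\|^2$. Given the permutation, the batch and $\mathbf Z$, the relabeled code is still uniform on $\mathcal C$. Hence $C$, $\mathbf Z$ and $(g_1,\dots,g_B)$ remain independent given the history.

By Eq. 1, every $g_i$ now has mean $\nabla F(P_t)$. Thus $\mathbb E_t[q\mid C,\mathbf Z]=C\mathbf Z^\top\nabla F(P_t)$, and

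$$\mathbb E_t\,\widetilde g_t=\frac1K\,\mathbb E[\mathbf ZC^\dagger C\mathbf Z^\top]\,\nabla F(P_t)=\frac1K\,\mathbb E[\mathbf Z\mathbf Z^\top]\,\nabla F(P_t)=\nabla F(P_t).\tag{4}$$

### 4.2 The Second Moment by Homogeneity

A quadratic form $f$ on $\mathbb R^n$ satisfies $z\cdot\nabla f=2f$, so

$$\operatorname{div}\big(z\,f(z)\,e^{-\|z\|^2/2}\big)=(n+2-\|z\|^2)\,f(z)\,e^{-\|z\|^2/2}.$$

The left side integrates to zero by Gaussian decay. For fixed $C$ and $g_i$, take $f=\|q\|^2$, a quadratic form in the $n=dK$ entries of $\mathbf Z$. Each $q_i$ is centered with variance $\|\mathbf c_i\|^2\|g_i\|^2=\|g_i\|^2$, so

$$\mathbb E_{\mathbf Z}\big[\|\mathbf Z\|_F^2\|q\|^2\big]=(dK+2)\,\mathbb E_{\mathbf Z}\|q\|^2=(dK+2)\sum_{i=1}^B\|g_i\|^2.\tag{5}$$

Since $K\|\widetilde g_t\|\le\|C^\dagger\|\,\|\mathbf Z\|_F\|q\|$, averaging over the independent code and contributions gives $\mathbb E_t\|\widetilde g_t\|^2\le V$.

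### 4.3 Overall Bound

Write $u=\nabla F(P_t)$. Smoothness, followed by two uses of $2|\langle x,y\rangle|\le\|x\|^2+\|y\|^2$, gives

$$\begin{aligned}\frac2\eta\big(F(P_{t+1})-F(P_t)\big)&\le-2\langle u,\widetilde g_t+e_t\rangle+L\eta\|\widetilde g_t+e_t\|^2\\&\le\|u\|^2-2\langle u,\widetilde g_t\rangle+2L\eta\|\widetilde g_t\|^2+(1+2L\eta)\|e_t\|^2.\end{aligned}$$

All terms are integrable, because the steps are square-integrable and $F$ is $L$-smooth. By Sections 4.1 and 4.2, the conditional expectation of the last line is at most

$$-\|\nabla F(P_t)\|^2+2L\eta V+(1+2L\eta)R^2\epsilon_t^2.$$

Take expectations, average over $0\le t<T$, and use $F(P_T)\ge F_\star$. This is Eq. 3. $\square$

## 5 Comparison and Analysis

### 5.1 Comparison with the Original Proof

Table 1 lists what each proof uses. Its equation numbers refer to [S].

*Table 1: Ingredients of the two proofs.*

| Step | Proof in [S] | Section 4 |
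|---|---|---|
| Unequal gradients | Deviations $\delta_i$ and heterogeneity error $\xi$ (Eqs. 8, 25) | One relabeling |
| Decoder | Expansion into matrices $M_i(C)=(C^\top C)^{-1}\mathbf c_i^\top\mathbf c_i$, their means, and cancellation (Eqs. 25, 26) | $C^\dagger C=I$ |
| Second moment | Fourth-moment identity, quoted for each sample (Eq. 19) | One divergence, computed for the whole response |
| Descent | Smoothness and telescoping | The same |

### 5.2 Role of the Components

**Some Symmetry Is Necessary.** Take $B=3$ and $K=2$, and fix the code with rows $(1,1)/\sqrt2$, $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. With $v_i=\mathbf Z\mathbf c_i^\top$, least squares gives

$$\widetilde g=\tfrac14v_1v_1^\top(g_1+g_2)+\tfrac12v_3v_3^\top g_3.$$

For fixed contributions, its mean is $(g_1+g_2)/4+g_3/2$. Full rank alone therefore does not give unbiasedness.

**The Moment Constant Can Be Attained.** Let $K=1$ and let every $g_i$ equal one vector $g$ of norm $G$. Then $\widetilde g=\mathbf Z\mathbf Z^\top g$ and $\|C^\dagger\|^2=1/B$, so $\mathbb E\|\widetilde g\|^2=(d+2)G^2=V$.

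**The Code Need Not Be Random.** The uniform law of $C$ served only to justify the relabeling. If each batch is already presented in uniformly random order, that step can be skipped. Under Assumption 1, Eq. 3 then holds for any fixed code with unit rows and full column rank.

For such a code, $\operatorname{tr}(C^\top C)=B$ implies $\|C^\dagger\|^2\ge K/B$. Equality holds when $C^\top C=(B/K)I$, which gives the smallest possible value of the constant, $V=(d+2/K)G^2$. At SCOPE's defaults $B=64$ and $K=16$, it is attained by sixteen columns of a Hadamard matrix of order 64, divided by four. This concerns the bound only, and we make no claim about adaptation accuracy.

## 6 Conclusion

Random relabeling turns SCOPE's decoding problem into a regression whose coefficients share one mean. Unbiasedness is then immediate, and homogeneity supplies the second moment. Together with the standard descent step, these two observations prove the convergence theorem with no loss in hypotheses or constants.

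---

## Appendix A: Proofs of the Companion Results

The statements below are Propositions 1, 3 and 4 of [S]. Throughout, the batch and prompt are fixed, and $g=B^{-1}\sum_i g_i$.

### A.1 Gradient-Energy Coverage

**Proposition 2 (Coverage).** *The vectors $v_i=\mathbf Z\mathbf c_i^\top$ span the column space of $\mathbf Z$. The orthogonal projection $\Pi$ onto this space satisfies $\mathbb E\|\Pi g\|^2=(K/d)\|g\|^2$.*

*Proof.* The $v_i$ are the columns of $\mathbf ZC^\top$, and $C^\top$ maps onto $\mathbb R^K$. This gives the first claim. The second is a standard fact about random projections (see Dasgupta & Gupta, 2003). By rotation invariance, $\mathbb E\|\Pi w\|^2$ is the same for every unit vector $w$. Its sum over an orthonormal basis is $\mathbb E\operatorname{tr}\Pi=K$, so the common value is $K/d$. $\square$

### A.2 Decoding Bias

**Proposition 3 (Asymptotic Unbiasedness).** *For fixed $\mathbf Z$, we have $\mathbb E_C[C^\dagger q]=\mathbf Z^\top g$. If $\|r\|\le R_0\epsilon$ for all $C\in\mathcal C$ and all sufficiently small $\epsilon$, then $\|\mathbb E_C[C^\dagger(q+r)]-\mathbf Z^\top g\|=O(\epsilon)$.*

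*Proof.* Relabel as in Section 4.1. This preserves $C^\dagger q$, and each $g_i$ now has mean $g$ and is independent of the relabeled code. Hence $\mathbb E[C^\dagger q]=\mathbb E[C^\dagger C]\,\mathbf Z^\top g=\mathbf Z^\top g$. The residual contributes at most $R_0\epsilon\,\mathbb E_C\|C^\dagger\|$. $\square$

### A.3 Statistic Decoupling

Let $h_i^\pm$ be the features in the two perturbed branches, with coordinatewise means $\mu^\pm$ and population standard deviations $\sigma^\pm$. Assume that $\sigma^++\sigma^-$ has positive entries. Given source statistics $\mu^S,\sigma^S$, prediction entropies $H_i^\pm$ and a weight $\lambda$, define

$$\mathcal L^\pm_{\rm stat}=\|\mu^\pm-\mu^S\|^2+\|\sigma^\pm-\sigma^S\|^2,\qquad \mathcal L^\pm=\frac1B\sum_iH_i^\pm+\frac\lambda B\mathcal L_{\rm stat}^\pm .$$

With coordinatewise products and quotients, the sample terms of [S] are

$$m_i=\Big\langle\mu^++\mu^--2\mu^S+\frac{\sigma^++\sigma^--2\sigma^S}{\sigma^++\sigma^-}\odot(h_i^++h_i^--\mu^+-\mu^-),\ h_i^+-h_i^-\Big\rangle .$$

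**Proposition 4 (Exact Decoupling).** *We have $B^{-1}\sum_i m_i=\mathcal L^+_{\rm stat}-\mathcal L^-_{\rm stat}$. Consequently, the responses $(H_i^+-H_i^-+\lambda m_i/B)/(2\epsilon)$ have average $(\mathcal L^+-\mathcal L^-)/(2\epsilon)$.*

*Proof.* Both sides of the first identity are sums over coordinates, so we may take the features to be scalars. By bilinearity of the empirical covariance,

$$\frac1B\sum_i(h_i^++h_i^--\mu^+-\mu^-)(h_i^+-h_i^-)=\operatorname{Cov}(h^++h^-,\,h^+-h^-)=(\sigma^+)^2-(\sigma^-)^2 .$$

This remains true if the same stabilizer is added to both variances. Therefore

$$\frac1B\sum_i m_i=(\mu^++\mu^--2\mu^S)(\mu^+-\mu^-)+(\sigma^++\sigma^--2\sigma^S)(\sigma^+-\sigma^-).$$

These are the two differences of squares that make up $\mathcal L^+_{\rm stat}-\mathcal L^-_{\rm stat}$. The second claim follows from the definition of $\mathcal L^\pm$. $\square$
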